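# The Cost of a Round: How Close Sharing Comes to Top Trading Cycles on Networks with Random Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-sided matching on a social network, agents must be willing to invite their neighbors, and this rules out Top Trading Cycles (TTC). Leave and Share (LS) restores the incentive by letting agents trade in rounds and sharing the neighbors of those who leave. We ask how much of the efficiency of TTC sharing can recover when preferences are independent and uniformly random. We prove an exact law for a class of *sharing protocols* that contains LS. The expected number of agents who fail to trade equals the expected number of rounds, and this number determines the expected average rank up to a factor of two. We then give a mechanism, Leave and Broadcast, that is incentive compatible, individually rational and stable under complete components. On every connected network with $n$ agents and depth $R\ge1$, its expected average rank is at most $\ln n+O(R\ln(2+\frac{\ln n}{R}))$. It therefore matches TTC to first order whenever $R=o(\log n)$. For large $n$ and $10\le R<n$, no sharing protocol improves the second term by more than a constant factor in the worst case. With one initial agent, LS itself has expected average rank $\Theta(R+\log n)$ on trees and bounded-degree networks, but it loses a constant factor against TTC already at depth two.

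## 1 Introduction

A matching market on a social network grows by invitation. An invitee may compete with her inviter, so a mechanism has to protect inviters, and it does so by limiting who may trade with whom. In house exchange, Top Trading Cycles (TTC) [Shapley and Scarf, 1974] imposes no such limit and fails to incentivize invitation [Kawasaki et al., 2021]. Swap With Neighbors (SWN) allows only trades along edges. It has the incentive, but an agent with few neighbors gains little from a large market.

Yang et al. [2022] proposed Leave and Share (LS) to close this gap. In each round, a chain of requests grows from one agent, called the bottom. When the round ends, the remaining neighbors of those who left become neighbors of each other. In simulations with random preferences, LS does much better than SWN and often comes close to TTC. The simulations do not tell us which feature of the network is responsible, or whether a different way of sharing would do better. How close can sharing bring a network to TTC?

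In this paper, we show that the answer is governed by the *depth* $R$ of the network, the largest distance from the initial agents. Our starting point is a detail of LS: every agent may request the bottom's item, and such a request ends the round. Under uniform preferences, an agent reading down her list meets this item at the same rate as any other. Every round therefore uses the same expected amount of reading, whether it matches two agents or half of the market.

All efficiency results below assume a connected network and independent uniform preferences. Our contributions are as follows.

- For every sharing protocol (Definition 2), the expected number of agents who keep their own item equals the expected number of rounds. Each round adds roughly between $1/2$ and $1$ to the expected average rank.
- We propose Leave and Broadcast (LB), which has the incentive and stability properties of LS. For $R\ge 1$ its expected average rank is at most $\ln n+O(R\ln(2+\frac{\ln n}{R}))$, while TTC has $\ln n+O(1)$.
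- For large $n$ and $10\le R<n$, we prove a worst-case lower bound of the same form for all sharing protocols, truthful or not.
- For LS with one initial agent, we determine the order of the expected average rank on every tree and every bounded-degree network. We also show that it is within an additive constant of TTC on sufficiently dense random graphs, and worse by a constant factor on some trees of depth two.

| Mechanism | Incentive compatible | Bounded degree, one initial agent | Depth $o(\log n)$ |
|---|---|---|---|
| TTC | no | $\sim\ln n$ | $\sim\ln n$ |
| SWN | yes | $\Theta(n)$ | can be $\Theta(n)$ |
| LS | yes | $\Theta(R+\log n)$ | can be $\ge1.18\ln n$ with one initial agent, and $\Theta(n)$ with many |
| LB | yes | $\Theta(R+\log n)$ | always $\sim\ln n$ |

*Table 1: Expected average rank under uniform preferences.*

### 1.1 Related Work

Kawasaki et al. [2021] studied house exchange with invitations and gave a truthful mechanism for trees. Yang et al. [2022] introduced LS and stability under complete components. Song et al. [2025] proposed Connected Trading Cycles, which aims at a local form of Pareto optimality. Zhang and Tang [2023] gave another variant of TTC and compared it with LS by simulation. To our knowledge, none of these works bounds the expected rank of a mechanism with invitation incentives.

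Without a network, TTC under random preferences was analyzed by Frieze and Pittel [1995] and Knuth [1996]. We use three classical ideas. Revealing random lists on demand, with repetitions allowed, comes from the analysis of deferred acceptance [Wilson, 1972; Knuth, 1976]. Describing a truthful mechanism by menus goes back to Hammond [1979]. Bounding a spreading time along shortest paths is standard for randomized broadcast [Feige et al., 1990].

## 2 The Model

We use the model of Yang et al. [2022]. The agents $N=\{1,\dots,n\}$, with $n\ge2$, form a connected undirected graph $G$. Agent $i$ owns an item $h_i$, has a strict preference $\succ_i$ over all items, and has a neighbor set $r_i$. She reports a preference $\succ_i'$ and a set $r_i'\subseteq r_i$.

A nonempty set $N_0$ of *initial agents* starts the market. An agent is *qualified* if she can be reached from $N_0$ along reported edges. A diffusion mechanism reallocates the items of the qualified agents using only their reports. The *depth* of the network is $R=\max_i \operatorname{dist}(N_0,i)$.

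**Definition 1.** A mechanism is *individually rational* (IR) if a truthful agent never receives an item worse than her own. It is *incentive compatible* (IC) if reporting $(\succ_i,r_i)$ is a dominant strategy. It is *stable under complete components* (Stable-CC) if, under truthful reports, no clique of $G$ can reallocate its own endowments so that all members are weakly better off and one is strictly better off.

To measure efficiency, we let preferences be independent and uniform, and reports truthful. Let $\rho$ be the expected average rank of the items received, where rank 1 is best. The average ascension $D$ used by Yang et al. satisfies $\mathbb E D=\frac{n+1}{2}-\rho$. With $H_n=\sum_{k=1}^n 1/k$, Knuth [1996] proved that
$$\rho(\mathrm{TTC})=(1+\tfrac1n)H_n-1=\ln n+O(1).$$
The best of $m$ fixed items has expected rank $\frac{n+1}{m+1}$. Hence agent $i$ has expected rank at least $\frac{n+1}{|r_i|+2}$ under SWN.

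Next, we define a class of mechanisms in which the contacts of departed agents may be shared in any way.

**Definition 2 (Sharing Protocol).** Let $N_{out}$ be the set of agents who have left, initially empty. At the start of each round, compute the *frontier*
$$F=\Big(N_0\cup\bigcup_{j\in N_{out}}r_j'\Big)\setminus N_{out}.$$
If $F=\emptyset$, stop, and let any remaining agents keep their items. Otherwise choose a *bottom* $b\in F$ and, for each remaining agent $i$, an *option set* $O_i$ with
$$\{i,b\}\subseteq O_i\subseteq\{i\}\cup r_i'\cup F.$$
These choices may depend on the reported network, on the preferences of agents who have left, and on independent randomness. The sets $F$ and $O_i$ stay fixed during the round.

Push $b$ on an empty stack, and repeat the following step until the stack is empty. The top agent $i$ *points* to the owner $j$ of her favorite item among the agents of $O_i$ who have not left. If $j$ is not on the stack, push $j$. Otherwise each agent from $j$ up to the top receives the item of the agent she points to, and leaves.

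In LS, the bottom is the remaining agent closest to $N_0$, with ties broken by an independently chosen ranking of the agents. The options of $i$ are herself, the bottom and her current neighbors. After each round, the remaining current neighbors of the agents who left in that round are joined into a clique.

**Lemma 1.** *Under truthful reports, LS is a sharing protocol. If $|N_0|=1$, its option sets consist of the remaining agents of $\{i\}\cup r_i\cup F$ for $i\in F$, and of $\{i,b\}\cup r_i$ for $i\notin F$.*

*Proof.* The bottom is initial or has a neighbor closer to $N_0$, who has left. So $b\in F$. Let $X$ be the set joined after a round. By induction, every added edge between remaining agents has both ends in the frontier. Indeed, a member of $X$ is an original neighbor of a departed agent or was already in $F$, so $X$ lies in the next frontier.

If $|N_0|=1$, the first frontier is a clique. Whenever $F$ is a clique, the departure of $b$ puts all remaining members of $F$ into $X$. Then $X$ equals the next frontier, which is again a clique. ∎

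## 3 The Cost of a Round

In this section, we relate ranks to rounds. We use two standard facts: the outcome of TTC does not depend on the order in which cycles are removed, and TTC is strategy-proof in preferences [Roth and Postlewaite, 1977; Roth, 1982].

**Lemma 2.** *In a sharing protocol, fix everything except the preference of agent $i$. There is a set of items $M_i\ni h_i$, her menu, such that she always receives her favorite item of $M_i$.*

*Proof.* The run does not depend on $i$'s preference until she is pushed. If she is never pushed, take $M_i=\{h_i\}$. Otherwise consider the round in which she is pushed. Form a housing market on the agents remaining at its start, with each agent's non-options moved to the end of her list. Every cycle that leaves in the round is a top trading cycle of this market once the earlier cycles are removed. So $i$ receives her TTC item in this market, which belongs to one of her options. By strategy-proofness, no other list gives her a better item. Let $M_i$ be the set of items that she obtains with some list. She obtains $h_i$ by ranking it first. ∎

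**Clocks.** We now run the protocol in continuous time. Call the top agent the *reader*, and give each agent a stopwatch that runs only while she reads. On $i$'s stopwatch, place an independent rate-one Poisson process for each $j\in N\cup\{0\}$, and let $X_{ij}$ be its first point. Agent $i$ ranks the items $h_j$ by increasing $X_{ij}$, so preferences are independent and uniform. The index $0$ is a dummy and is never an option.

We say that *clock $j$ rings* when the reader's process for $j$ has a point. If $j$ is an option of the reader and has not left, the reader points to $j$. This reproduces the protocol, because an agent reads again only after the agent she last pointed to has left. By memorylessness, the clocks are independent rate-one Poisson processes whose future is independent of the history of the run. We use the following consequences.

- **(P1)** If a set of times and a choice of clock are determined by the past, the expected number of rings in that set equals its expected length.
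- **(P2)** A round ends exactly when the bottom's clock rings. After time zero, an agent is pushed only when her own clock rings or when she becomes the next bottom. She must be initial or adjacent to an agent pushed earlier.
- **(P3)** From any moment at which an agent reads, she points at most twice more in expectation.

For (P3), note that she leaves if she points to an agent on the stack. If she pushes $x$, she reads again only if clock $x$ rings before clock $b$, which has probability $1/2$.

An agent becomes *free* when clock $0$ first rings while she reads. Time is *charged* when the reader is not free. Let $\tau$ be the total time, $C$ the total charged time, $T$ the number of rounds, and $K$ the number of agents who keep their own item.

**Theorem 1.** *For every sharing protocol on every connected network,*
$$\mathbb EK=\mathbb E\tau=\mathbb ET,\qquad \rho=(1+\tfrac1n)\,\mathbb EC,\qquad \tfrac12\,\mathbb ET\le \mathbb EC\le \mathbb ET.$$

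*Proof.* By (P1) and (P2), $\mathbb E\tau=\mathbb ET$. Condition on everything except $i$'s processes, and let $m=|M_i|$. Agent $i$ reads for time $\tau_i=\min\{X_{ij}:h_j\in M_i\}$, whose mean is $1/m$. This is also the probability that her favorite item in $M_i$ is $h_i$. Her charged time is $\min(\tau_i,X_{i0})$, whose mean is $\frac1{m+1}$, and her expected rank is $\frac{n+1}{m+1}$. Sum over $i$ and use $\frac1{2m}\le\frac1{m+1}\le\frac1m$. ∎

## 4 Impossibility Results

In this section, we prove lower bounds for all sharing protocols. They do not use incentive compatibility.

**Theorem 2.** *Every sharing protocol satisfies the following.*

*(a) $\mathbb ET\ge H_n$, with equality if every agent always has all remaining agents as options.*

*(b) If $|N_0|=1$ and $G$ is a tree, then $\mathbb ET\ge R/2$.*

*(c) If $|N_0|=1$ and $G$ has maximum degree $\Delta$, then $\mathbb ET\ge \frac{R}{e(\Delta+1)}$.*

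*Proof.* We bound $\mathbb E\tau$ using (P2).

(a) While $m$ agents have not been pushed, the next push (or the end of the run, if $m=0$) comes at rate at most $m+1$. The rate is exactly $m+1$ if all remaining agents are options. Sum $\frac{1}{m+1}$ over $m=0,\dots,n-1$.

(b) The agents on a path of length $R$ from the initial agent are pushed in order, each at rate at most $2$.

(c) Let $Z$ be the sum of the weights $e^{\operatorname{dist}(N_0,j)}$ over all agents $j$ pushed so far. Each agent who can be pushed next has weight at most $eZ$, and together they have weight at most $e\Delta Z$. Pushing an agent of weight $w$ raises $\ln Z$ by at most $w/Z$. So $\ln Z$ grows at expected rate at most $e\Delta+e$, where the second term accounts for new bottoms. It starts at $0$ and ends at $R$ or more. ∎

Converting rounds into ranks loses a factor of two. The next lemma avoids this loss by showing that free agents do little of the work.

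**Lemma 3.** *Suppose that at the start of a round there are $m$ disjoint sequences of $\ell$ remaining agents each, and that the agents of a sequence can be pushed only in their order in it. Let $t>0$ and $q=\Pr[\mathrm{Poisson}(t)<\ell]$. If $mq\ge6t(t+1)$, the expected charged time from this moment on is at least $t-1$.*

*Proof.* Measure time, and $C$, from this moment. Whether a moment is charged is determined by the past. So, on the axis of charged time, the clocks are again independent rate-one Poisson processes. We extend this axis beyond the end of the run.

For each sequence, wait on this axis for the clock of its first agent, then for the clock of its second agent, and so on. Call the sequence *slow* if this takes longer than $t$. The number $S$ of slow sequences is binomial with parameters $m$ and $q$.

Call a push *regular* if it is caused by the pushed agent's own clock in charged time. If $C\le t$, every slow sequence contains an agent whose push is not regular. Such pushes have three sources.

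1. The first bottom accounts for one.
2. A round that ends in charged time accounts for at most one. By (P1), at most $t$ such rounds are expected in the first $t$ units of charged time.
3. A pointing by a free agent accounts for at most one, either its target or the next bottom. At most $t$ agents are expected to become free in the first $t$ units of charged time. By (P3), they then point at most $2t$ times in expectation.

So $C\le t$ implies $S\le J$ for a nonnegative variable $J$ with $\mathbb EJ\le1+3t$. By the inequalities of Chebyshev and Markov,
$$\Pr[C\le t]\le\Pr[S<\tfrac{mq}2]+\Pr[J\ge\tfrac{mq}2]\le\frac{4+2(1+3t)}{mq}\le\frac1t.$$
Hence $\mathbb EC\ge t-1$. ∎

**Theorem 3.** *For all sufficiently large $n$, every sharing protocol satisfies the following.*

*(a) On every connected network, $\rho\ge\ln n-3\ln\ln n-1$.*

*(b) For every integer $10\le R<n$, there is a tree with one initial agent and depth at most $R$ on which*
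$$\rho\ge\ln n+\tfrac1{68}R\ln\!\big(2+\tfrac{\ln n}R\big).$$

*Proof.* Write $L=\ln n$, and recall that $\rho\ge\mathbb EC$.

(a) Apply Lemma 3 with $m=n$, $\ell=1$ and $t=L-3\ln L$, so that $mq=L^3$.

(b) If $R\ge8L$, take any tree of depth $R$. Theorems 1 and 2(b) give $\rho\ge R/4\ge L+R/8$. This suffices, because $\ln(2+L/R)<1$.

Otherwise let $k=\min(R-1,\lfloor L/2\rfloor)$. For large $n$ we have $9\le k\le L/2$ and $k\ge R/17$. Attach $m=\lfloor\frac{n-1}{k+1}\rfloor\ge n/L$ paths of $k+1$ agents to the initial agent, and attach any other agents to her as leaves. The paths are the sequences of Lemma 3, with $\ell=k+1$.

The function $k\ln(L/k)$ is concave in $k$. Checking $k=9$ and $k=L/2$ shows that it is at least $8\ln L+2$ for large $n$. It is also at most $L/e$. So
$$t=L+k\ln(L/k)-4\ln L$$
lies between $L$ and $2L$, and
$$q\ge e^{-t}\,t^k/k!\ge e^{-t}(L/k)^k=L^4/n.$$
Thus $mq\ge L^3\ge6t(t+1)$, and Lemma 3 gives $\rho\ge t-1\ge L+\frac12k\ln(L/k)$. Finally, $L/k\ge2$ implies $\ln(2+L/R)\le\ln(2+L/k)\le2\ln(L/k)$. Together with $k\ge R/17$, this proves the claim. ∎

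## 5 The Mechanism

By Lemma 1, LS offers the shared items only to agents who are themselves in the frontier. When a chain of requests steps outside the frontier, it may reach an agent with very few options. She is likely to request the bottom's item and end the round early. Our mechanism removes this effect by offering the frontier to everybody.

> **Leave and Broadcast (LB)**
>
> 1. Initialize $N_{out}=\emptyset$ and $F=N_0$.
> 2. While $F\ne\emptyset$:
>
>    (a) Let $b$ be the agent of $F$ with the smallest index. Set $O_i=\{i\}\cup r_i'\cup F$ for every remaining agent $i$.
>
>    (b) **Leave.** Run the stack from $b$ as in Definition 2, and add the agents who leave to $N_{out}$.
>
>    (c) **Broadcast.** Set $F=(N_0\cup\bigcup_{j\in N_{out}}r_j')\setminus N_{out}$.
> 3. All remaining agents keep their own items.

For example, take the edges $\{1,2\},\{1,3\},\{2,4\}$ and $N_0=\{1\}$. Agent 1 ranks her own item first. The other lists begin with $h_4\succ_2h_2$, $h_2\succ_3h_3$ and $h_3\succ_4h_4$. Agent 1 leaves in the first round, and the second round has $F=\{2,3\}$. With bottom 2, agent 2 pushes agent 4. Under LS, agent 4 cannot request $h_3$, and nobody trades. Under LB she can, and everyone receives her first choice.

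If $G$ is complete or $N_0=N$, LB coincides with TTC under truthful reports.

## 6 Properties of Leave and Broadcast

In this section, preferences are arbitrary. LB pushes only qualified agents and reads only the reports of pushed agents, so it is a diffusion mechanism.

**Theorem 4.** *LB is IR and IC.*

*Proof.* An agent always has herself as an option, so LB is IR.

For IC, fix the reports of all agents other than $i$. The run does not depend on any part of $i$'s report until she is pushed. If she is never pushed, she keeps $h_i$ under every report. Otherwise, the round in which she is pushed has the same remaining agents and the same frontier under every report of $i$. The option sets of the other agents are then the same too.

As in Lemma 2, $i$ receives her TTC item in the market of this round, with non-options moved to the end of each list. Her report changes only her own list in this market. Under every report she receives the item of an agent in $\{i\}\cup r_i\cup F$. Her truthful list in this market ranks these items according to $\succ_i$. Since TTC is strategy-proof, the truthful report is optimal. ∎

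**Theorem 5.** *LB is Stable-CC.*

*Proof.* Suppose that a clique blocks with a reallocation $z$, and let $Z$ be a cycle of $z$ that contains a strictly improving agent. Let $Z'$ be the first cycle of LB that meets $Z$. For $i\in Z\cap Z'$, the owner of $z_i$ is an option of $i$ and has not left when $i$ points for the last time. So $i$ receives an item at least as good as $z_i$. Since $z$ blocks, she receives $z_i$ itself, and its owner also lies in $Z\cap Z'$. Following the cycle, every $i\in Z$ receives $z_i$, a contradiction. ∎

## 7 Optimality Analysis

In this section, we bound the number of rounds from above. Call a moment *open* if the reader's option set contains the whole frontier, and let $\sigma$ be the total open time. Define
$$B(n,R)=\ln n+4(R+1)+2(R+1)\ln\!\Big(1+\frac{\ln n}{2(R+1)}\Big).$$
Note that $B(n,R)\le2\ln n+4(R+1)$.

**Lemma 4.** *Every sharing protocol has $\mathbb E\sigma\le B(n,R)$.*

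*Proof.* Fix an agent $v$ and a shortest path $v_0,\dots,v_k=v$ with $v_0\in N_0$. Let $S_j$ be the open time elapsed at the end of the first round after which $v_0,\dots,v_j$ have all left, and let $S_{-1}=0$.

At the moment defining $S_{j-1}$, agent $v_j$ has left or lies in the next frontier. In the first case $S_j=S_{j-1}$. In the second case she stays in the frontier until she is pushed, which happens at the latest when her clock next rings in open time. Her round then ends at the latest when the bottom's clock next rings in open time. So, given the past, $S_j-S_{j-1}$ is stochastically at most a sum of two independent exponential variables of mean one.

Put $a=2(R+1)$ and $L=\ln n$. For $0<\lambda<1$ we obtain $\mathbb Ee^{\lambda S_k}\le(1-\lambda)^{-a}$. Since $\sigma$ is the largest of the $n$ variables $S_k$, one for each $v$, Jensen's inequality gives
$$\mathbb E\sigma\le\frac1\lambda\Big(L+a\ln\frac1{1-\lambda}\Big).$$
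For $\lambda=L/(L+a)$, the right side equals $(1+a/L)\big(L+a\ln(1+L/a)\big)$. This is at most $L+2a+a\ln(1+L/a)=B(n,R)$. ∎

**Theorem 6.** *On every connected network and for every $N_0$, LB satisfies*
$$H_n\le\mathbb EK\le B(n,R)\qquad\text{and}\qquad\rho\le(1+\tfrac1n)B(n,R).$$
*In particular, $\rho(\mathrm{LB})/\rho(\mathrm{TTC})\to1$ on every sequence of connected networks with $R=o(\log n)$.*

*Proof.* Under LB every moment is open, so $\tau=\sigma$. The bounds follow from Theorem 1, Theorem 2(a) and Lemma 4. If $R=o(\log n)$, then $B(n,R)=(1+o(1))\ln n$, and Theorem 3(a) gives the matching lower bound. ∎

Combining Theorems 3 and 6, for large $n$ and $10\le R<n$, the best guarantee that a sharing protocol can give over all networks of depth at most $R$ is
$$\rho=\ln n+\Theta\Big(R\ln\big(2+\tfrac{\ln n}R\big)\Big).$$
LB attains it, so within this class IC and Stable-CC cost at most a constant factor in the second term.

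Very sparse networks can have small enough depth. For $p\ge2\ln n/n$, the random graph $G(n,p)$ is with high probability connected and of diameter $O(\ln n/\ln\ln n)$ [Chung and Lu, 2001]. On these graphs LB has $\rho\sim\ln n$, while SWN has $\rho=\Omega(n/\ln n)$ at $p=2\ln n/n$.

Next, we turn to LS itself.

**Theorem 7.** *Consider LS with one initial agent.*

*(a) If $G$ has maximum degree $\Delta$, then $\mathbb ET\le(\Delta+1)B(n,R)$.*

*(b) If $G$ is a tree, then $\mathbb ET\le385\,B(n,R)$.*

*(c) Let the initial agent be fixed, and draw $G$ from $G(n,p)$ conditioned on being connected, with $p\ge4\sqrt{\ln n/n}$. Then, averaged over $G$, $\rho\le\rho(\mathrm{TTC})+3+o(1)$.*

*With Theorems 1 and 2, this gives $\rho=\Theta(R+\log n)$ on all trees and on all networks of bounded degree.*

*Proof.* By Lemma 1, time is open whenever the reader is in $F$.

**Bounded degree.** By (P1), the expected number of rounds that end in open time is $\mathbb E\sigma$. In every other round, a reader in $F$ pushes a neighbor outside $F$. Such pushes occur only in open time, and at rate at most $\Delta$. So $\mathbb ET\le(1+\Delta)\mathbb E\sigma$, and Lemma 4 applies.

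**Trees.** We show that a round with little open time enlarges the frontier. Root the tree at the initial agent, and let $d_j$ be the number of children of $j$. Condition on the start of a round. Let $f=|F|$, let $f'$ be the size of the next frontier, and let $s$ be the expected open time of the round. We claim that
$$\mathbb E\ln\frac{f'+1}{f+1}\ge\frac1{35}-11s.\tag{1}$$
The frontier has size $1$ at the start of the run and $0$ at its end. Summing (1) over the rounds therefore gives $\mathbb ET\le385\,\mathbb E\sigma$, as required.

Let $u$ be the number of agents of $F$ not yet pushed, let $u^*$ be its final value, and put $\gamma=\ln\frac f{u^*+1}$. A reader outside $F$ can push only her own children, so $u$ decreases only in open time. It does so at rate at most $u$, and each step lowers $\ln(u+1)$ by at most $1/u$. Hence $\mathbb E\gamma\le s$. Write $f'=u^*+Y$. Since $u^*+1\le f$,
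$$\mathbb E\ln\frac{f'+1}{f+1}\ge\mathbb E\ln\Big(1+\frac Yf\Big)-s-\ln\Big(1+\frac1f\Big).\tag{2}$$

Suppose that at some moment the pushed agents of $F$ have $W$ children who have not been pushed. For each such child, the bottom's clock rings before hers with probability $1/2$, and she then counts towards $Y$. By concavity, conditionally on that moment,
$$\mathbb E\ln(1+Y/f)\ge\tfrac12\ln(1+W/f).\tag{3}$$
If $d_b\ge8f$, then (3) shows that the right side of (2) is at least $\ln3-\ln2-s$, which proves (1).

Now let $d_b<8f$. The bottom has at most $9f$ options, so $s\ge\frac1{9f}$ and $\ln(1+1/f)\le9s$. Watch the round until the first of these events:

1. the pushed agents of $F$ have at least $f/8$ children in total;
2. $u+1<f/2$;
3. the round ends;
4. a reader pushes one of her children.

Until then, all readers are in $F$. We stop by event 2 with probability at most $\Pr[\gamma\ge\ln2]\le s/\ln2$, and by event 3 with probability at most $s$.

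Before we stop, a reader $j$ has at least $u+1\ge f/2$ available options. So each of her pointings goes to a child with probability at most $2d_j/f$. By (P3), once she starts reading, she causes event 4 with probability at most $4d_j/f$. The agents who read before we stop have fewer than $f/8$ children in total. Hence we stop by event 4 with probability at most $1/2$.

We therefore stop by event 1 with probability at least $\frac12-\frac52s$, and (3) then applies with $W\ge f/8$. The right side of (2) is at least
$$\tfrac12\ln\tfrac98\cdot\big(\tfrac12-\tfrac52s\big)-10s\ge\tfrac1{35}-11s.$$

**Dense random graphs.** Let $\kappa=\lceil3\ln n/p\rceil$, so that $2\kappa\le np/2$ for large $n$. With probability $1-O(n^{-2})$, the graph $G(n,p)$ is connected and has minimum degree at least $2\kappa$. Since $T\le n$, events of probability $O(n^{-2})$ contribute $o(1)$ to $\mathbb ET$, and we may ignore the conditioning.

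On such a graph, each reader before the $\kappa$-th push has at least $\kappa$ neighbors who have not been pushed. So the $\kappa$-th push comes after expected time at most $1$. By (P1), at most one round is expected to end by then.

Now reveal the edges of an agent only when she is pushed. If the initial agent has at least $2\kappa$ neighbors, every later bottom up to the $\kappa$-th push is one of them. This part of the run then depends only on revealed edges. A fixed agent avoids the first $\kappa$ pushed agents and their neighborhoods with probability at most $(1-p)^\kappa\le n^{-3}$.

So, with probability $1-O(n^{-2})$, all remaining agents are in the frontier after the round containing the $\kappa$-th push. By Lemma 1 and the equality case of Theorem 2(a), at most $H_n$ further rounds are expected. Thus $\mathbb ET\le H_n+2+o(1)$, and Theorem 1 completes the proof. ∎

Finally, we show that Theorem 6 fails for LS, so the change from sharing to broadcasting matters.

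**Theorem 8.** *(a) Let the only initial agent have $d$ children, each with $d$ leaf children, so that $R=2$ and $n=1+d+d^2$. For large $d$, $\rho(\mathrm{LS})\ge1.18\ln n$.*

*(b) On a path, $\rho(\mathrm{LS})\ge(n+1)/5$ for every $N_0$, including $N_0=N$, where $R=0$.*

*Proof.* (a) Call the $d$ children *hubs*. Consider a round at whose start $g$ hubs have left, and let $g'$ be the corresponding number at its end. By Lemma 1, a hub pushed in this round has at most $(g+2)d$ options, of which $d$ are her own leaves. Such a leaf has at most three options, including the bottom. So, after each push of a hub, the round ends within two pointings with probability at least $\frac1{3(g+2)}$, with no further hub pushed. Hence $g'-g$ is stochastically at most a geometric variable of mean $3(g+2)$. By Jensen's inequality,
$$\mathbb E\ln\frac{g'+2}{g+2}\le\ln4.$$

Call a round *early* if it starts with $g<g^*=d/\ln^2d$. The expected number of early rounds is at least
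$$\frac{\ln(g^*/2)}{\ln4}=(1-o(1))\frac{\ln n}{2\ln4}.$$
Each has conditional expected charged time at least $1/2$, since all time is charged until clock $0$ or the bottom's clock rings.

An early round removes more than $d/4$ hubs with probability $\exp(-\Omega(\ln^2d))$, and there are at most $n$ rounds. So, with probability $1-o(1)$, at least $d/2$ hubs and all their leaves remain after the early rounds. Lemma 3 with $\ell=1$, applied as in Theorem 3(a), then gives a further expected charged time of $(1-o(1))\ln n$. Altogether,
$$\rho\ge\Big(1+\frac1{4\ln4}-o(1)\Big)\ln n,$$
and $\frac1{4\ln4}>0.18$.

(b) The agents who leave in a round form an interval of the current path, and sharing joins its outer neighbors. So the current network is always a path. Every menu then has at most four items, and every agent has expected rank at least $(n+1)/5$. ∎

## 8 Conclusion

Under uniform preferences, the efficiency of a sharing protocol is determined, up to a factor of two, by its number of rounds. Leave and Broadcast keeps this number small while remaining IC, IR and Stable-CC. It matches TTC to first order on all connected networks of depth $o(\log n)$. For large $n$ and $10\le R<n$, its worst-case excess over $\ln n$ has the best order possible for a sharing protocol.

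Our lower bounds concern sharing protocols only, and they do not exclude better IC mechanisms of another form. We also leave open whether LS with one initial agent has $\rho=O(R+\log n)$ on every network, and what replaces Theorem 1 when preferences are correlated.
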